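\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{examp}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
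\DeclareMathOperator{\gap}{gap}

\title{Distributed Proximal-Correction for Randomly Placed Monotone Operators: Convergence Rates Independent of the Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the problem of finding a zero of the sum of $N$ maximal monotone operators held by the agents of a fixed, connected, undirected network. Worst-case bounds for this problem deteriorate as the spectral gap shrinks or the diameter grows. We show that this dependence can be removed when the operators are assigned to the agents in uniformly random order. We use a restarted Proximal-Correction algorithm with uncoordinated penalty parameters, computed in advance from the graph and the strong monotonicity constant. Suppose that each operator is $\mu$-strongly monotone and that the local operator values at the solution have root mean square $\sigma$. After $k$ rounds, the root mean square error over agents and placements is
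\[
O\bigg(\frac{\sigma}{\mu k}\sum_{r=0}^{k-1}\sqrt{\frac{\cN(r)-1}{N}}\bigg)
\]
plus $O(k^{-2})$ times the initial error, where $\cN(r)$ is the number of balls of radius $r$ needed to cover the graph. The displayed term is $O(\sigma/(\mu\sqrt k))$ on every connected graph. We also prove a lower bound, in high dimension, for all randomized resolvent-based algorithms with messages of unlimited size. The two bounds agree up to a logarithm when balls of equal radius have comparable sizes, and up to constants when balls grow like $r^d$ with $d\ne2$. Without strong monotonicity, we obtain bounds that do not grow with $N$ for bounded variational inequalities and for Lipschitz convex and convex-concave problems with a common constraint set.
\end{abstract}

\section{Introduction}
Let $\G=(\V,\E)$ be a connected undirected graph on $\V=\{1,\dots,N\}$, and let $T_1,\dots,T_N$ be maximal monotone operators on $\mR^n$. The problem of this paper is to
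\begin{equation}\label{P}
\text{find}\quad z\in\mR^n\quad\text{with}\quad \0\in\sum_{i=1}^NT_i(z).
\end{equation}
Each vertex is an agent that holds one operator, evaluates its resolvent, and talks to its neighbors. Gong and Zhang \cite{GZ} solve \eqref{P} by the Proximal-Correction algorithm, an operator form of P-EXTRA \cite{PEXTRA}. Like the proximal point algorithm \cite{R76}, it converges for every constant penalty parameter and tolerates inexact steps. They name uncoordinated penalty parameters as a goal for further work.

Convergence alone does not tell us whether such a method is useful on a large network, and worst-case theory suggests that it is not. For nonsmooth convex minimization, the optimal number of gossip rounds is proportional to $\sqrt\chi$, where $\chi$ is the inverse spectral gap \cite{Scaman,Lan}. On time-varying networks it is proportional to $\chi$ \cite{Kovalev}. Relaying over a spanning tree of a fixed graph replaces $\sqrt\chi$ by the diameter $D$. Recent accelerated schemes \cite{NNT,PTT} improve the dependence on the iteration counter, but no method can remove $D$ from the worst case. The hard instances, which build on \cite{AS}, put two groups of functions far apart in the network.

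We keep the operators arbitrary and assume only that their placement is unrelated to the topology. This holds, for instance, when data are shuffled before they are distributed, or when the agents sample from a common source. In related settings, the spectral gap is known to be too pessimistic for averaging independent values \cite{BBG} and for smooth stochastic gradient methods \cite{VHJ}. To our knowledge, the corresponding rate for \eqref{P} has not been determined, even for subdifferentials. We express it through
\begin{equation}\label{delta}
\delta_k=\frac1k\sum_{r=0}^{k-1}\nu(r),\qquad \nu(r)=\sqrt{\frac{\cN(r)-1}{N}},
\end{equation}
where $\cN(r)$ is the least number of balls of radius $r$ that cover $\G$. Every connected graph satisfies $\delta_k\le3\sqrt{\min\{k,D\}}/k\le3/\sqrt k$. In the following results, errors are averaged over agents and placements.
\begin{enumerate}[(1)]
\item For strongly monotone operators, a restarted Proximal-Correction algorithm has error $O(\delta_k)$ after $k$ rounds on every connected graph (Theorem \ref{thm_main}). The operators may be multivalued and unbounded and may have different domains. In each round, an agent evaluates at most one resolvent, possibly inexactly, and sends at most one vector to each neighbor.
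\item Without strong monotonicity, but with a common constraint set, we obtain the rate $O(\sqrt{\delta_k})$ for bounded variational inequalities (Corollary \ref{cor_vi}). For Lipschitz convex and convex-concave problems we obtain $O(\delta_k\log k+N^{-1/2})$ (Theorem \ref{thm_convex}).
\item On every graph, a lower bound holds in high dimension for all randomized algorithms that access the operators through resolvents (Theorem \ref{thm_lower}). If balls of equal radius have comparable sizes, as in every vertex-transitive graph, it matches (1) up to a factor $O(\log k)$. If balls grow like $r^d$ with $d\neq2$, the optimal rate for $k\le D$ is exactly of order $k^{-\min\{d,2\}/2}$ (Theorem \ref{thm_match}).
\end{enumerate}
Thus a three-dimensional grid of any size has the same optimal rate as a complete graph. Uncoordinated penalties are essential to our construction. With a common penalty and a symmetric stochastic mixing matrix, Proximal-Correction has no size-independent rate even on stars (Example \ref{ex_star}).

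Several ingredients come from earlier work. The basic step is a diagonally preconditioned primal-dual step \cite{PC}, and its energy inequality is standard. Nonuniform weights on a tree were used in \cite{OZ} to bound mixing times by the diameter. Our weights use a hierarchy of covers, as in Dudley's chaining \cite{Dudley}. Theorem \ref{thm_convex} uses algorithmic stability \cite{BE}, which was applied to graph-regularized learning in \cite{WWKS}. The lower bound uses a chain of random directions as in \cite{WS,WWSMS}, where the bounds depend on the number and the depth of the oracle calls. We scatter the links of the chain over the graph and bound the time needed to collect them in order. This gives a lower bound at every length scale.

Section 2 fixes notation and assumptions, and Section 3 constructs the algorithms. Section 4 proves the upper bounds, and Section 5 proves the lower bounds. Section 6 lists what remains open.

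\section{Preliminaries}
\subsection{Notions and Notations}
Local vectors $z_1,\dots,z_N\in\mR^n$ are stacked as the rows of $Z\in\mR^{N\times n}$. Such matrices carry the Frobenius inner product, and $\|Z\|_A^2=\langle Z,AZ\rangle$ for an $N\times N$ matrix $A\succcurlyeq\0$. We write $\prox_{\alpha T}=(I+\alpha T)^{-1}$. The indicator function and the normal cone of a set $\Omega$ are $I_\Omega$ and $N_\Omega$. An operator $T$ is $\mu$-strongly monotone if $T-\mu I$ is monotone.

We use two classical facts. A maximal monotone operator that is strongly monotone has exactly one zero. The sum of two maximal monotone operators is maximal if one of them has domain $\mR^n$ \cite{R70}.

The graph distance is $\varrho(i,j)$. For real $r\ge0$, put $B(i,r)=\{j:\varrho(i,j)\le r\}$ and $\beta(r)=\min_i|B(i,r)|$.

\begin{lem}\label{lem_cover}
Let $N\ge2$. For integers $r\ge0$ we have $\nu(r)\le\beta(r/2)^{-1/2}$, and $\nu(r)=0$ if $r\ge D$. The sequence $k\delta_k$ is nondecreasing, and
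\[
1/\sqrt2\le k\delta_k\le3\sqrt{\min\{k,D\}}.
\]
\end{lem}
\begin{proof}
Take a maximal set of vertices with pairwise distances greater than $r$. The balls of radius $r$ around them cover $\G$, and those of radius $r/2$ are disjoint. Hence $\cN(r)\le N/\beta(r/2)$. Clearly $\cN(r)=1$ for $r\ge D$.

If $\nu(r)>0$, no ball of radius $r$ is all of $\V$. Connectedness then gives $\beta(r/2)\ge\lfloor r/2\rfloor+1\ge(r+1)/2$. So $\nu(r)\le\sqrt{2/(r+1)}$, and summation gives the upper bound. The remaining claims follow from $\nu\ge0$ and $\nu(0)\ge1/\sqrt2$.
\end{proof}

\subsection{Examples and Assumptions}
\begin{ass}\label{ass_basic}
The graph is connected and $N\ge2$. The operators are maximal monotone, and \eqref{P} has a solution $z^*$. Agent $i$ holds $T_{\pi(i)}$, where $\pi$ is a uniformly random permutation.
\end{ass}
The permutation is drawn once, and the problem does not depend on it. Independent and identically distributed operators are covered by conditioning on the unordered family.

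Some assumption on the placement is needed. On a path of even order, give the left half the operator $z-1$, and give the right half either $z+1$ or $z-3$. The solutions are $0$ and $2$. An agent at distance more than $k$ from the right half cannot distinguish the two problems in $k$ rounds.

We consider two classes of operators.

\begin{ass}\label{ass_strong}
Each $T_i$ is $\mu$-strongly monotone with $\mu>0$, and there are $v_i^*\in T_i(z^*)$ with $\sum_iv_i^*=\0$ and $\frac1N\sum_i\|v_i^*\|^2\le\sigma^2$.
\end{ass}
The second condition only defines $\sigma$, since such $v_i^*$ exist whenever $z^*$ solves \eqref{P}.

\begin{examp}
If $T_i(z)=A_i(z)+\mu(z-y)$ with arbitrary maximal monotone $A_i$, then \eqref{P} asks for one proximal point step for the average of the $A_i$. Special cases are regularized empirical risk minimization and projection onto an intersection of local constraint sets.
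\end{examp}

\begin{ass}\label{ass_lip}
We have $\|z^*\|\le R$, and all domains lie in a closed convex set $\Omega$. There are functions $\phi_i:\Omega\times\Omega\to\mR$ with $\phi_i(z,x)=-\phi_i(x,z)$ and
\[
\langle v,z-x\rangle\ge\phi_i(z,x)\qquad\text{for all }v\in T_i(z),\ x\in\Omega.
\]
Each $\phi_i(\cdot,x)$ is $L_i$-Lipschitz, and $\frac1N\sum_iL_i^2\le L^2$. Here $L,R>0$.
\end{ass}
We write $\phi=\frac1N\sum_i\phi_i$.

\begin{examp}\label{ex_convex}
Let $T_i=\partial(f_i+I_\Omega)$ with $f_i$ convex and Lipschitz, and put $F=\frac1N\sum_if_i$. Take $\phi_i(z,x)=f_i(z)-f_i(x)$, so that $\phi(z,z^*)=F(z)-\min_\Omega F$. For the saddle operator of a Lipschitz convex-concave function $f_i$ on a common product set, take $\phi_i((x,y),(x',y'))=f_i(x,y')-f_i(x',y)$.
\end{examp}

\section{Design of Algorithm}
\subsection{Proximal-Correction with Uncoordinated Penalties}
Give the edges weights $c_e\ge0$, and let $\Lambda$ be the weighted Laplacian, so that $\|Z\|_\Lambda^2=\sum_{\{i,j\}\in\E}c_{ij}\|z_i-z_j\|^2$. Set
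\[
m_i=1+2\Lambda_{ii},\qquad M={\rm diag}(m_1,\dots,m_N),\qquad Q=M-\Lambda.
\]
Since $\Lambda\preccurlyeq2\,{\rm diag}(\Lambda)$, we have $I\preccurlyeq Q\preccurlyeq M$. For $\alpha>0$, agent $i$ uses the penalty $\alpha_i=\alpha/m_i$. One step $(Z^+,U^+)=\cS(Z,U)$ is
\begin{equation}\label{step}
\begin{aligned}
z_i^+&=\prox_{\alpha_iT_{\pi(i)}}\Big(z_i-\frac1{m_i}\sum_{j:\{i,j\}\in\E}c_{ij}(z_i+u_i-z_j-u_j)\Big),\\
u_i^+&=u_i+z_i^+.
\end{aligned}
\end{equation}
It needs one exchange of the vectors $z_i+u_i$.

With $\tilde W=I-M^{-1}\Lambda$ and $W=2\tilde W-I$, the arguments of the resolvents are the rows of $\tilde WZ+(W-\tilde W)U$. As $U$ is the sum of the past iterates, this is the Proximal-Correction update of \cite{GZ}, here with a row-stochastic $W$. Let $T$ act on row $i$ by $T_{\pi(i)}$. Then \eqref{step} is equivalent to
\begin{equation}\label{compact}
Q(Z^+-Z)+\Lambda U^++\alpha V^+=\0,\qquad V^+\in T(Z^+),\qquad U^+=U+Z^+.
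\end{equation}

\subsection{Choice of the Weights}
Heavy edges transmit corrections well, but they increase $m_i$ and so slow the agents down. We therefore put heavy weights only on a sparse system of shared routes.

For $s=0,1,\dots$, let $\cC_s$ be the set of centers of a minimum cover by balls of radius $2^s-1$. Thus $\cC_0=\V$. Once $|\cC_s|=1$, keep $\cC_{s+1}=\cC_s$. Let $\mathcal F_s$ be a shortest-path spanning forest with root set $\cC_{s+1}$. Its depth is less than $2^{s+1}$.

For agent $i$, put $h_0(i)=i$. Let $P_s(i)$ be the path in $\mathcal F_s$ from $h_s(i)$ to its root, and call this root $h_{s+1}(i)$. For a scale $\ell=2^J$, define
\begin{equation}\label{weights}
\gamma_s=\nu(2^s-1),\quad \Gamma=\sum_{s=0}^J2^s\gamma_s,\quad
c_e^i=\frac1\Gamma\sum_{s<J:\ e\in P_s(i)}\gamma_s,\quad c_e=\sum_{i=1}^Nc_e^i.
\end{equation}
The contribution of agent $i$ to $m_x$ is
\[
m_{xi}=1_{\{x=i\}}+2\sum_{e\ni x}c_e^i,\qquad\text{so that}\quad m_x=\sum_im_{xi}.
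\]

\begin{propo}\label{prop_weights}
Use the weights \eqref{weights} of scale $\ell=2^J$, and put $H=I+\ell^2\Lambda$. Then
\begin{enumerate}[(a)]
\item $\sum_xm_{xi}\le9$ for every $i$, and hence $\tr M\le9N$;
\item $\tr H^{-1}\le1+16N\delta_\ell^2$.
\end{enumerate}
\end{propo}
The proof is in the Appendix. The weights depend only on $\G$ and $\ell$ and, like a mixing matrix, are computed before the run.

\subsection{Restarted and Damped Algorithms}
For strongly monotone operators, we restart from time averages and double the scale at each restart.

\begin{algorithm}[htbp]
\caption{Restarted Proximal-Correction Algorithm}\label{alg_restart}
\begin{algorithmic}
\STATE Choose initial points $\hat z_i^{-1}\in\mR^n$, $i=1,\dots,N$.
\FOR{$J=0,1,2,\dots$}
\STATE Set $\ell=2^J$ and $\alpha=73/(\mu\ell)$, and take the weights of scale $\ell$.
\STATE Set $z_x^0=m_x^{-1}\sum_im_{xi}\hat z_i^{J-1}$ for all $x\in\V$, and $U^0=\0$.
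\STATE Compute $(Z^{t+1},U^{t+1})=\cS(Z^t,U^t)$ for $t=0,\dots,\ell-1$.
\STATE Output $\hat Z^J=\frac1\ell\sum_{t=1}^\ell Z^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The points $z_x^0$ are computed level by level. At level $s<J$, each $h\in\cC_s$ holds the sum of the $\hat z_i^{J-1}$ with $h_s(i)=h$. These sums move toward the roots of $\mathcal F_s$, one edge per round, and are added when they meet. After fewer than $2^{s+1}$ rounds, the roots hold the sums for level $s+1$. Both ends of each edge $e$ also know the total that has crossed it, which is $\sum_{i:e\in P_s(i)}\hat z_i^{J-1}$. These totals determine $z_x^0$.

Stage $J$ therefore takes at most $3\ell$ rounds, and $\hat Z^J$ is available after fewer than $6\ell$ rounds in all.

We allow inexact steps under the following criterion, where $\varepsilon\ge0$ is fixed:
\begin{equation}\label{inexact}
\text{in stage $J$, each $z_i^+$ in \eqref{step} is computed with error at most }\varepsilon/\ell^2.
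\end{equation}
The computed value is used in the update of $u_i$.

Under Assumption \ref{ass_lip}, we instead fix one scale $\ell$ and use the exact damped iteration
\begin{equation}\label{damped}
(Z^{t+1},U^{t+1})=\cS\big((1-1/\ell)Z^t,\,(1-1/\ell)U^t\big),\qquad Z^0=U^0=\0.
\end{equation}

\section{Convergence Analysis}
We begin with two estimates that hold for every placement. Let $Z^*=\1(z^*)^\top$. Under Assumption \ref{ass_strong}, let $V^*\in T(Z^*)$ have rows $v^*_{\pi(i)}$.

\begin{lem}\label{lem_nonexp}
The map $\cS$ is nonexpansive in the seminorm $(\|Z\|_Q^2+\|U\|_\Lambda^2)^{1/2}$.
\end{lem}
\begin{proof}
Subtract \eqref{compact} for two inputs, denote differences by $\Delta$, and take the inner product with $\Delta Z^+=\Delta U^+-\Delta U$. Monotonicity of $T$ gives
\[
\|\Delta Z^+\|_Q^2+\|\Delta U^+\|_\Lambda^2\le\langle\Delta Z^+,Q\Delta Z\rangle+\langle\Delta U^+,\Lambda\Delta U\rangle.
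\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lem}\label{lem_stage}
Under Assumptions \ref{ass_basic} and \ref{ass_strong}, an exact stage of Algorithm \ref{alg_restart} satisfies
\[
\|\hat Z^J-Z^*\|\le\frac14\|\hat Z^{J-1}-Z^*\|+\frac{73}{12\mu}\|V^*\|_{H^{-1}}.
\]
\end{lem}
\begin{proof}
Put $\Delta^t=Z^t-Z^*$ and $\bar\Delta=\hat Z^J-Z^*$. Take the inner product of \eqref{compact} with $2\Delta^{t+1}$. Using $\Lambda Z^*=\0$ and strong monotonicity, we get
\begin{multline*}
\|\Delta^{t+1}\|_Q^2-\|\Delta^t\|_Q^2+\|U^{t+1}\|_\Lambda^2-\|U^t\|_\Lambda^2\\
\le-2\alpha\mu\|\Delta^{t+1}\|^2-2\alpha\langle V^*,\Delta^{t+1}\rangle.
\end{multline*}
Sum over $t<\ell$. Since $U^\ell=\ell\hat Z^J$ and $\alpha\mu\ell=73$, convexity of the squared norm gives
\begin{align*}
\ell^2\|\bar\Delta\|_\Lambda^2+146\|\bar\Delta\|^2
&\le\|\Delta^0\|_Q^2-\frac{146}\mu\langle V^*,\bar\Delta\rangle\\
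&\le\|\Delta^0\|_M^2+\frac{73^2}{\mu^2}\|V^*\|_{H^{-1}}^2+\|\bar\Delta\|_H^2.
\end{align*}
By Jensen's inequality and Proposition \ref{prop_weights}(a),
\[
\|\Delta^0\|_M^2\le\sum_{x,i}m_{xi}\|\hat z_i^{J-1}-z^*\|^2\le9\|\hat Z^{J-1}-Z^*\|^2.
\]
As $\|\bar\Delta\|_H^2=\|\bar\Delta\|^2+\ell^2\|\bar\Delta\|_\Lambda^2$, it follows that
\[
145\|\bar\Delta\|^2\le9\|\hat Z^{J-1}-Z^*\|^2+(73/\mu)^2\|V^*\|^2_{H^{-1}}.
\]
Taking square roots proves the lemma.
\end{proof}

\subsection*{Rate for Strongly Monotone Operators}
\begin{thm}\label{thm_main}
Let Assumptions \ref{ass_basic} and \ref{ass_strong} hold, and run Algorithm \ref{alg_restart} under criterion \eqref{inexact}. Put $\err_J=(\frac1N\sum_i\mE\|\hat z_i^J-z^*\|^2)^{1/2}$. Then, with $\ell=2^J$,
\begin{equation}\label{mainbound}
\err_J\le70\,\frac\sigma\mu\,\delta_\ell+\frac{\err_{-1}}{4\ell^2}+\frac{6\varepsilon}\ell .
\end{equation}
In particular, within $k\ge6$ rounds the algorithm produces an output with error
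\[
O\Big(\frac\sigma\mu\delta_k+\frac{\err_{-1}}{k^2}+\frac\varepsilon k\Big),
\]
where the implied constant is absolute.
\end{thm}
\begin{proof}
We bound the noise term of Lemma \ref{lem_stage}, add the effect of inexact steps, and solve the resulting recursion.

{\bf Step 1:} Let $\sigma_0^2=\frac1N\sum_i\|v_i^*\|^2$. Since $\sum_iv_i^*=\0$, we have $\mE\langle v^*_{\pi(i)},v^*_{\pi(j)}\rangle=-\sigma_0^2/(N-1)$ for $i\ne j$. Thus
\[
\mE\,V^*(V^*)^\top=\frac{N\sigma_0^2}{N-1}\Big(I-\frac{\1\1^\top}N\Big).
\]
As $H\1=\1$, Proposition \ref{prop_weights}(b) gives
\[
\mE\|V^*\|_{H^{-1}}^2=\frac{N\sigma_0^2}{N-1}(\tr H^{-1}-1)\le32N\sigma^2\delta_\ell^2.
\]

{\bf Step 2:} An error $E$ in one step changes the state by $(E,E)$. The seminorm of this change is $\|E\|_M\le3\sqrt N\varepsilon/\ell^2$. Compare the stage with the exact stage started at the same point. By Lemma \ref{lem_nonexp} and $Q\succcurlyeq I$, their iterates differ by at most $3\sqrt N\varepsilon/\ell$, and so do their outputs. Lemma \ref{lem_stage}, Step 1 and Minkowski's inequality now give
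\[
\err_J\le\tfrac14\err_{J-1}+a_J,\qquad a_J=35\frac\sigma\mu\delta_{2^J}+3\varepsilon2^{-J}.
\]

{\bf Step 3:} Since $k\delta_k$ is nondecreasing, $a_{J-s}\le2^sa_J$. Therefore
\[
\err_J\le4^{-J-1}\err_{-1}+\sum_{s=0}^J4^{-s}a_{J-s}\le4^{-J-1}\err_{-1}+2a_J,
\]
which is \eqref{mainbound}. For the last claim, choose $J$ with $6\ell\le k<12\ell$ and use $\delta_\ell\le12\delta_k$.
\end{proof}

There are finitely many placements, so the outputs converge to $z^*$ for every placement. Randomness is needed only for the rate.

\subsection*{Rates without Strong Monotonicity}
Regularization gives a size-independent rate for variational inequalities.

\begin{cor}\label{cor_vi}
Under Assumption \ref{ass_basic}, let $T_i=A_i+N_\Omega$, where $\Omega\subseteq\{z:\|z\|\le R\}$ is closed and convex. Suppose that $A_i$ is maximal monotone with domain $\mR^n$, that its values on $\Omega$ have norm at most $L_i$, and that $\frac1N\sum_iL_i^2\le L^2$, with $L,R>0$. Define
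\[
\gap(z)=\sup\Big\{\langle a,z-x\rangle:\ x\in\Omega,\ a\in\tfrac1N\textstyle\sum_iA_i(x)\Big\}.
\]
Given $\ell=2^J$, put $\mu=16L\sqrt{\delta_\ell}/R$, and apply the exact Algorithm \ref{alg_restart} to the operators $T_i+\mu I$, starting at zero. Then $\frac1N\sum_i\mE\gap(\hat z_i^J)\le9LR\sqrt{\delta_\ell}$.
\end{cor}
\begin{proof}
The operator $\frac1N\sum_iA_i+N_\Omega+\mu I$ has a zero $z_\mu$. So there are $a_i\in A_i(z_\mu)$ whose mean $\bar a$ satisfies $-\bar a-\mu z_\mu\in N_\Omega(z_\mu)$. Assumption \ref{ass_strong} holds for the regularized operators with $v_i^*=a_i-\bar a$ and $\sigma=L$. By monotonicity,
\[
\gap(z_\mu)\le\sup_{x\in\Omega}\langle\bar a,z_\mu-x\rangle\le\sup_{x\in\Omega}\mu\langle z_\mu,x-z_\mu\rangle\le\mu R^2/4.
\]
The gap is $L$-Lipschitz, so \eqref{mainbound} bounds the average gap by
\[
\mu R^2/4+70L^2\delta_\ell/\mu+LR/(4\ell^2).
\]
Insert the value of $\mu$ and use $\delta_\ell\ge1/(\sqrt2\ell)$.
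\end{proof}

For convex and convex-concave problems, the damped iteration avoids the square root. Each agent's point is tested here against all $N$ functions, including those too far away to have influenced it.

\begin{thm}\label{thm_convex}
Let Assumptions \ref{ass_basic} and \ref{ass_lip} hold. Given $\ell=2^J$, put $\theta=4\delta_\ell+N^{-1/2}$, and run \eqref{damped} with $\alpha=R/(L\theta\ell)$. For all $t\ge1$ and every fixed $x\in\Omega$ with $\|x\|\le R$,
\[
\frac1N\sum_{i=1}^N\mE\,\phi(z_i^t,x)\le LR\big(9\theta+5e^{-t/\ell}\big).
\]
If $\ell$ is the largest power of two not exceeding $k/(1+\ln k)$, the bound at $t=k$ is $O\big(LR((1+\ln k)\delta_k+N^{-1/2})\big)$.
\end{thm}
\begin{proof}
We identify the limit of the iteration, show that it changes little when two agents exchange operators, and deduce the bound.

{\bf Step 1:} Put $\omega=\alpha\ell$ and $G=Q+\ell^2\Lambda\succcurlyeq H$. Let $\tilde Z=\tilde Z(\pi)$ be the unique zero of $\omega T+G$. By \eqref{compact}, $(\tilde Z,\ell\tilde Z)$ is a fixed point of \eqref{damped}. Its seminorm is $\|\tilde Z\|_G$, so Lemma \ref{lem_nonexp} gives
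\begin{equation}\label{linear}
\|Z^t-\tilde Z\|\le e^{-t/\ell}\|\tilde Z\|_G.
\end{equation}
For $X=\1x^\top$ we have $\|X\|_G^2=\|X\|_M^2\le9NR^2$. Assumption \ref{ass_lip} therefore yields
\begin{equation}\label{train}
\omega\sum_i\phi_{\pi(i)}(\tilde z_i,x)\le\langle G\tilde Z,X-\tilde Z\rangle\le\tfrac92NR^2-\tfrac12\|\tilde Z\|_G^2.
\end{equation}

{\bf Step 2:} Let $\pi'$ be $\pi$ with its values at $i$ and $j$ exchanged, and put $\Delta=\tilde Z(\pi)-\tilde Z(\pi')$. Subtract the two inclusions and take the inner product with $\Delta$. Use monotonicity in the rows other than $i$ and $j$. In these two rows, use Assumption \ref{ass_lip} and its consequence $|\phi_a(z,z')|\le L_a\|z-z'\|$. This gives
\[
\|\Delta\|_G^2\le\omega(L_{\pi(i)}+L_{\pi(j)})(\|\Delta_i\|+\|\Delta_j\|).
\]
With $g_i=(H^{-1})_{ii}$, we have $\|\Delta_i\|\le\sqrt{g_i}\|\Delta\|_H\le\sqrt{g_i}\|\Delta\|_G$. Hence
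\[
\|\Delta_i\|\le\omega(L_{\pi(i)}+L_{\pi(j)})(g_i+\sqrt{g_ig_j}).
\]
Since $\pi'$ is also uniform,
\begin{align*}
\mE\,\phi_{\pi(j)}(\tilde z_i(\pi),x)&=\mE\,\phi_{\pi(i)}(\tilde z_i(\pi'),x)\\
&\le\mE\,\phi_{\pi(i)}(\tilde z_i(\pi),x)+2\omega L^2(g_i+\sqrt{g_ig_j}).
\end{align*}

{\bf Step 3:} Average this over $i$ and $j$. Proposition \ref{prop_weights}(b) gives $\frac1N\sum_ig_i\le\theta^2$. With \eqref{train}, we obtain
\begin{equation}\label{test}
\frac1N\sum_i\mE\,\phi(\tilde z_i,x)+\frac{\mE\|\tilde Z\|_G^2}{2\omega N}\le\frac{9R^2}{2\omega}+4\omega L^2\theta^2=\frac{17}2LR\theta.
\end{equation}
Because $z^*$ solves \eqref{P}, we have $\phi(z,z^*)=-\phi(z^*,z)\ge0$ on $\Omega$. Taking $x=z^*$ in \eqref{test} thus shows $\mE\|\tilde Z\|_G^2\le17NR^2$. The first claim now follows from \eqref{linear}, \eqref{test} and the $L$-Lipschitz continuity of $\phi(\cdot,x)$. For the second, use $\delta_\ell\le(k/\ell)\delta_k\le2(1+\ln k)\delta_k$ and $e^{-k/\ell}\le1/k\le\sqrt2\delta_k$.
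\end{proof}

For minimization, $x=z^*$ gives the objective error. For saddle problems, the theorem bounds the duality gap with the supremum over $x$ outside the expectation and the average. If $k$ is at most the radius of $\G$, then $\delta_k\ge N^{-1/2}$, and the term $N^{-1/2}$ can be dropped.

\section{Optimality of the Rates}
We compare our algorithms with a class that has no span restriction and no limit on communication volume.

\begin{defi}
A \emph{$k$-round resolvent algorithm with budget $q$} has phases $0,\dots,k$. In each phase, every agent evaluates resolvents of its own operator at most $q$ times, at arbitrary points and with arbitrary parameters. Between phases, neighbors exchange arbitrary messages. At the end, agent $i$ outputs $z_i^{\rm out}$. Every action of an agent is a measurable function of the answers and messages it has received and of a shared random seed. These functions may depend on the agent, the graph and the constants of the problem class.
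\end{defi}

Define a smoothed volume and the associated rate by
\[
\zeta(r)=\max_i\sum_je^{-\varrho(i,j)/r},\qquad
\eta_k=\frac1k\max\bigg\{1,\ \max_{\substack{0<r\le k\\ \zeta(r)\le3N/4}}\frac r{\sqrt{\zeta(r)}}\bigg\}.
\]
The inner maximum is attained, because $\zeta$ is continuous and $\zeta(r)\to1$ as $r\to0$.

\begin{thm}\label{thm_lower}
Fix a connected graph with $N\ge2$, integers $k,q\ge1$, and $\mu,\sigma,L,R>0$. For all sufficiently large $n$ and every $k$-round resolvent algorithm with budget $q$, the following hold under random placement.
\begin{enumerate}[(a)]
\item There are subdifferential operators satisfying Assumptions \ref{ass_basic} and \ref{ass_strong}, with $\|z^*\|\le\sigma/\mu$, such that
\[
\frac1N\sum_i\mE\|z_i^{\rm out}-z^*\|\ge\frac{\sigma\eta_k}{600\mu}.
\]
\item Let $\Omega=\{z:\|z\|\le R\}$, and suppose that the outputs lie in $\Omega$. There is a convex problem as in Example \ref{ex_convex}, satisfying Assumptions \ref{ass_basic} and \ref{ass_lip}, such that
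\[
\frac1N\sum_i\mE F(z_i^{\rm out})-\min_\Omega F\ge\frac{LR\eta_k}{600}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
We build a chain of $2m$ constraints, called links, and give link $j$ to a random set $I_j$ of exactly $pN$ agents. Step 1 shows that an agent is unlikely to collect $m$ links in order. Step 2 defines the functions, Step 3 shows that links must be collected in order, and Step 4 evaluates the error.

{\bf Step 1:} Put $I_{2m+1}=\emptyset$ and $b_i(-1)=0$. For $t\ge0$, let $b_i(t)$ be the least integer $b$ such that
\[
b\ge\max_{i'\in B(i,1)}b_{i'}(t-1)\qquad\text{and}\qquad i\notin I_{b+1}.
\]
We choose $m$, $p$ and a permutation-invariant law of $(I_j)$ for which
\begin{equation}\label{progress}
\mathbb P\{b_i(k)\ge m\}\le\tfrac14\quad\text{for all }i,\qquad \frac{\sqrt p}m\ge\frac3{50}\eta_k.
\end{equation}

If $\eta_k=1/k$, take two disjoint uniformly random sets of size $\lfloor N/2\rfloor$. Give the odd links to one and the even links to the other. Then $b_i(t)\le t+1$ and $p\ge1/3$, so $m=k+2$ satisfies \eqref{progress}.

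Otherwise, let $r$ attain the inner maximum in $\eta_k$. Set
\[
pN=\Big\lfloor\frac{3N}{4\zeta(r)}\Big\rfloor,\qquad m=\lceil4k/r\rceil+5,
\]
and take the $I_j$ independent and uniform. We have $p\ge3/(8\zeta(r))$ and $m\le10k/r$, which gives the second part of \eqref{progress}.

For the first part, we claim that whenever $1\le b\le b_i(t)$, there are $i_1\in I_1,\dots,i_b\in I_b$ with
\[
\varrho(i_1,i_2)+\dots+\varrho(i_{b-1},i_b)+\varrho(i_b,i)\le t.
\]
This follows by induction on $t$. Take the sequence of a vertex $i'\in B(i,1)$ that maximizes $b_{i'}(t-1)$, and append copies of $i$ for any further links.

A fixed sequence of $m$ vertices satisfies the membership conditions with probability $p^m$. Assign to each sequence the weight $e^{-\text{length}/r}$, where the length is the displayed sum of distances. The total weight is at most $\zeta(r)^m$, so at most $e^{k/r}\zeta(r)^m$ sequences have length at most $k$. Hence
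\[
\mathbb P\{b_i(k)\ge m\}\le e^{k/r}(p\zeta(r))^m\le e^{k/r}(3/4)^m\le\tfrac14.
\]

{\bf Step 2:} For part (a), redefine $R=\sigma\sqrt p/(4m\mu)\le\sigma/\mu$. In both parts, let $\Omega=\{z:\|z\|\le R\}$ and $\tau=R/\sqrt{32m^3}$. Let $\xi_1,\dots,\xi_{2m}$ be a uniformly random orthonormal system, independent of $(I_j)$, and put $\xi_0=\0$. For $1\le j\le2m$, define
\[
x_0(z)=4m\tau,\qquad x_j(z)=\langle\xi_j,z\rangle,\qquad \psi_j(z)=x_{j-1}(z)-x_j(z)-\tau.
\]
The point $z^*=\sum_{j=1}^{2m}(4m-j)\tau\xi_j$ lies in $\Omega$, and all $\psi_j$ vanish there. Moreover, $\nabla\psi_j=\xi_{j-1}-\xi_j$, so
\begin{equation}\label{bessel}
\Big\|\sum_ja_j\nabla\psi_j\Big\|^2\le4\sum_ja_j^2\qquad\text{for all real }a_j.
\end{equation}
Agent $i$ holds $\partial(f_i+I_\Omega)$, where
\[
\text{(a)}\quad f_i=\frac\mu2\|\cdot\|^2+\sum_{j:\,i\in I_j}I_{\{\psi_j\le0\}},\qquad
\text{(b)}\quad f_i=\frac L{\sqrt{8mp}}\sum_{j:\,i\in I_j}\max\{\psi_j,0\}.
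\]

In (a), put $\lambda_j=N\mu\sum_{j'\ge j}x_{j'}(z^*)\in[0,8N\mu m^2\tau]$. The vectors
\[
v_i^*=\mu z^*+\frac1{pN}\sum_{j:\,i\in I_j}\lambda_j\nabla\psi_j
\]
are subgradients at $z^*$, and their sum is zero. By \eqref{bessel},
\[
\frac1N\sum_i\|v_i^*\|^2\le\frac1N\sum_i\|v_i^*-\mu z^*\|^2\le\frac4{pN^2}\sum_j\lambda_j^2\le\frac{512\mu^2m^5\tau^2}p=\sigma^2.
\]

In (b), $z^*$ minimizes every $f_i$ and $F(z^*)=0$. By \eqref{bessel}, we can take $L_i^2=L^2|\{j:i\in I_j\}|/(2mp)$, whose mean is $L^2$. So in both parts, every realization belongs to the required class.

{\bf Step 3:} In (a), we may project the outputs onto $\Omega$, since this does not increase the error. Consider a simulated run in which the calls of agent $i$ in phase $t$ are answered with all links $j>b_i(t)$ deleted from $f_i$. By induction, everything that agent $i$ has in phase $t$ of this run is a function of the seed, the sets $(I_j)$, and $\xi_1,\dots,\xi_{b_i(t)}$.

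Let $w\in\Omega$ be an answer to, or the output of, agent $i$ in phase $t$. Condition on the data just listed. For $j>b_i(t)$, the vector $\xi_j$ is uniform on the unit sphere of a subspace of dimension at least $n-2m$. By Chebyshev's inequality, $|x_j(w)|>\tau/2$ has conditional probability at most
\[
\frac{4R^2}{\tau^2(n-2m)}=\frac{128m^3}{n-2m}.
\]
There are at most $2mN(q(k+1)+1)$ pairs $(w,j)$. For large $n$, the event $\mathcal A$ that $|x_j(w)|\le\tau/2$ for all such pairs therefore has probability at least $3/4$.

A link deleted from $f_i$ has index $j\ge b_i(t)+2$, because $i\notin I_{b_i(t)+1}$. On $\mathcal A$, it follows that $\psi_j(w)\le0$. The full function is at least the truncated one everywhere, and the two agree at $w$. Hence $w$ is also the proximal point of the full function. By induction over the calls, the true and simulated runs coincide on $\mathcal A$.

{\bf Step 4:} Fix $i$. With probability at least $1/2$, both $\mathcal A$ and $b_i(k)<m$ hold. Then $|x_j(z_i^{\rm out})|\le\tau/2$ for $m\le j\le2m$, whereas $x_j(z^*)\ge2m\tau$. In (a), this gives
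\[
\|z_i^{\rm out}-z^*\|\ge\tfrac32m^{3/2}\tau\ge\frac R4=\frac\sigma\mu\frac{\sqrt p}{16m}.
\]
In (b), it gives
\[
F(z_i^{\rm out})\ge\frac{Lp}{\sqrt{8mp}}\sum_j\psi_j(z_i^{\rm out})\ge\frac{Lp}{\sqrt{8mp}}\cdot\frac32m\tau\ge LR\frac{\sqrt p}{16m}.
\]
By \eqref{progress}, both asserted bounds hold on average over the random instance. The law of $(f_1,\dots,f_N)$ is permutation invariant, so an additional independent uniform placement does not change this average. Some fixed realization therefore satisfies the bound when only the placement and the seed are random.
\end{proof}

Call $\G$ \emph{$\kappa$-uniform} if $|B(i,r)|\le\kappa\beta(r)$ for all $i$ and $r$. Vertex-transitive graphs are $1$-uniform.

\begin{thm}\label{thm_match}
Let $\G$ be connected with $N\ge2$, and put $k'=\min\{k,D\}$.
\begin{enumerate}[(a)]
\item If $\G$ is $\kappa$-uniform, then $\delta_k\le C_\kappa(1+\ln k')\eta_k$, where $C_\kappa$ depends only on $\kappa$.
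\item Suppose that $c_1(1+r)^d\le|B(i,r)|\le c_2(1+r)^d$ for all $i$ and $0\le r\le D$, with $c_1>0$. Then, with constants depending only on $c_1,c_2,d$,
\[
\delta_k\asymp\eta_k\asymp\begin{cases}(k')^{1-d/2}/k,&d<2,\\ 1/k,&d>2.\end{cases}
\]
\end{enumerate}
\end{thm}
\begin{proof}
Define $\Theta=\sup\{s/\sqrt{\beta(s)}:0<s\le k'/(8\kappa)\}$. We compare both rates with $\Theta/k$.

{\bf Step 1:} For an integer $r<k'$, take $s=(r+1)/(8\kappa)$. Then $\beta(s)\le\beta(r/2)$, so Lemma \ref{lem_cover} gives $\nu(r)\le8\kappa\Theta/(r+1)$. Hence $k\delta_k\le8\kappa\Theta(1+\ln k')$.

{\bf Step 2:} We show that $k\eta_k\ge c_\kappa\Theta$ for some $c_\kappa>0$. Choose an admissible $s$ with $s^2/\beta(s)\ge\Theta^2/2$. If $s<10$, then $\Theta\le15\le15k\eta_k$. Assume now that $s\ge10$. The definition of $\Theta$ gives $\beta(s/10)\ge\beta(s)/200$.

Put $a=2\lfloor s/5\rfloor$ and $K=200\kappa$. A subset of $B(i,2a)$ with pairwise distances greater than $a$ has at most
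\[
\frac{|B(i,5a/2)|}{\beta(a/2)}\le\frac{\kappa\beta(s)}{\beta(s/10)}\le K
\]
points. Thus every ball of radius $2a$ is covered by at most $K$ balls of radius $a$. Every point of $B(i,(j+1)a)$ is within distance $a$ of $B(i,ja)$. By induction, $B(i,(j+1)a)$ is covered by at most $K^j$ balls of radius $a$, and so has at most $K^j\kappa\beta(s)$ points.

For $r=a/\ln(2K)\le k$, summing over annuli gives
\[
\zeta(r)\le\sum_{j\ge0}K^j\kappa\beta(s)(2K)^{-j}=2\kappa\beta(s).
\]
A shortest path of length $D$ contains the centers of at least $D/(3s)$ disjoint balls of radius $s$. Hence $\beta(s)\le3Ns/D\le3N/(8\kappa)$, and $\zeta(r)\le3N/4$. So $r$ is admissible in the definition of $\eta_k$, and
\[
k\eta_k\ge\frac{s}{5\ln(2K)\sqrt{2\kappa\beta(s)}}\ge\frac{\Theta}{10\sqrt\kappa\ln(2K)}.
\]
This proves (a).

{\bf Step 3:} In (b), the graph is $(c_2/c_1)$-uniform. Lemma \ref{lem_cover} gives $\nu(r)=O((1+r)^{-d/2})$, which yields the stated upper bounds on $\delta_k$. The stated lower bounds on $\eta_k$ follow from $\eta_k\ge1/k$ if $d>2$. If $d<2$, they follow from Step 2, on bounding $\Theta$ below with $s=k'/(8\kappa)$. Finally, $\eta_k=O(\delta_k)$. For $k\ge6$ this follows by applying Theorem \ref{thm_lower}(a) to the algorithm of Theorem \ref{thm_main}, started at zero. For $k<6$ it follows from $\eta_k\le1$.
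\end{proof}

Consider strongly monotone problems of arbitrary dimension with $\|z^*\|\le\sigma/\mu$. On this class, the exact Algorithm \ref{alg_restart}, started at zero, is optimal up to one logarithm on $\kappa$-uniform graphs. It is optimal up to constants in case (b). For Lipschitz convex minimization on $\kappa$-uniform graphs, iteration \eqref{damped} is optimal up to two logarithms as long as $k$ does not exceed the radius.

\subsection*{Examples of Networks}
\begin{examp}
For strongly monotone problems, the optimal rate on a cycle is $1/\sqrt k$ for $k\le N$ and $\sqrt N/k$ afterwards. On a cubic grid of fixed dimension at least three it is $1/k$. The rate remains $1/k$ for two equal three-dimensional cubic grids joined by a single edge, so this bottleneck costs only a constant factor. On a two-dimensional square grid, the optimal rate lies between $1/k$ and $(1+\ln k)/k$, up to constants.
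\end{examp}

\begin{examp}[a common penalty does not suffice]\label{ex_star}
On a star, $\cN(1)=1$ and $\delta_k\le1/k$. Now run the algorithm of \cite{GZ} from zero with any common $\alpha>0$, any nonnegative symmetric stochastic $W$ supported on the star, and $\tilde W=(I+W)/2$. Let $N$ be even and $T_i(z)=z-a_i$, where half of the $a_i$ equal $0$ and half equal $2$. Then $z^*=\mu=\sigma=1$.

The $k$th iterate is $P(W)(a_{\pi(i)})_i$ for a polynomial $P$ of degree at most $k$. Its coefficients are bounded in terms of $k$ alone, because each resolvent is a convex combination of its argument and $a_{\pi(i)}$. Let $\lambda_1=1,\lambda_2,\dots,\lambda_N$ be the eigenvalues of $W$. The mean square error is
\[
(P(1)-1)^2+\frac1{N-1}\sum_{i\ge2}P(\lambda_i)^2.
\]
On a star, $\sum_i(1-\lambda_i)=\tr(I-W)\le2$. Hence the error is at least
\[
(P(1)-1)^2+P(1)^2-C_k/N\ge\tfrac12-C_k/N,
\]
where $C_k$ depends only on $k$. No choice of $\alpha$ and $W$ gives a rate independent of $N$.
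\end{examp}

\section{Conclusions}
For randomly placed strongly monotone operators, Proximal-Correction with restarts and uncoordinated penalties converges at a rate controlled by the covering numbers of the network. This rate is $O(1/\sqrt k)$ on every connected graph, and it is optimal up to a logarithm on graphs of uniform growth.

Several questions remain open. We have not removed the logarithm at quadratic growth, and our bounds need not match on graphs of nonuniform growth. We do not know whether the square root in Corollary \ref{cor_vi} or the term $N^{-1/2}$ in Theorem \ref{thm_convex} can be removed. Finally, our weights require a known, fixed, undirected graph.

\appendix
\section{Proof of Proposition \ref{prop_weights}}
{\bf (a)} The path $P_s(i)$ has fewer than $2^{s+1}$ edges, so
\[
\sum_ec_e^i\le\frac1\Gamma\sum_{s<J}2^{s+1}\gamma_s\le2.
\]
Each edge has two ends, and hence $\sum_xm_{xi}=1+4\sum_ec_e^i\le9$.

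{\bf (b)} Let $n_s(i)$ be the number of agents $i'$ with $h_s(i')=h_s(i)$. All these agents use the same path $P_s(i)$. Therefore, for $y\in\mR^N$ and each $i$,
\[
y^\top\Lambda y\ge\sum_{s<J}\frac{\gamma_sn_s(i)}\Gamma\sum_{\{a,b\}\in P_s(i)}(y_a-y_b)^2.
\]
If $\gamma_s=0$, then $P_s(i)$ has no edges. The paths $P_0(i),\dots,P_{J-1}(i)$ lead from $i$ to $\cC_J$. If $y$ vanishes on $\cC_J$, the Cauchy--Schwarz inequality thus gives
\begin{equation}\label{resistance}
y_i^2\le R_i\,y^\top\Lambda y,\qquad R_i=\sum_{s<J:\ \gamma_s>0}\frac{2^{s+1}\Gamma}{\gamma_sn_s(i)}.
\end{equation}
When $\gamma_s>0$, we have $|\cC_s|\ge2$, and so $\sum_i1/n_s(i)\le|\cC_s|\le2N\gamma_s^2$. Consequently,
\[
\sum_iR_i\le4N\Gamma\sum_{s<J}2^s\gamma_s.
\]

Let $H'$ be $H$ with the rows and columns in $\cC_J$ deleted. By \eqref{resistance},
\[
(H'^{-1})_{ii}=\max_{y\ne\0}\frac{y_i^2}{y^\top H'y}\le\frac{R_i}{\ell^2}.
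\]
List eigenvalues in increasing order. Cauchy's interlacing theorem gives $\lambda_{a+|\cC_J|}(H)\ge\lambda_a(H')$, and all eigenvalues of $H$ are at least $1$. Hence $\tr H^{-1}\le|\cC_J|+\tr H'^{-1}$, where the last term is zero if $H'$ is empty. Since $|\cC_J|-1=N\gamma_J^2\le N\Gamma2^J\gamma_J/\ell^2$, we obtain
\[
\tr H^{-1}-1\le4N\Gamma^2/\ell^2.
\]
Finally, $\nu$ is nonincreasing, so
\[
\ell\delta_\ell=\sum_{r<2^J}\nu(r)\ge\gamma_0+\sum_{s=1}^J2^{s-1}\gamma_s\ge\Gamma/2.
\]
The last two displays prove (b).\qed

\end{document}
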